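# On the Universality of Accelerated Gradient Descent under Zero-Mean Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance bounds confine a noisy algorithm to a neighborhood of its equilibrium, but they do not say what it does there. This article shows that Nesterov's method can do anything. Given a continuous vector field on $\mathbb R^r$ with robustly bounded solutions, we construct a smooth, strongly convex, and nearly quadratic loss on $\mathbb R^d$, for any large $d$. When the method starts at the minimizer and receives independent Gaussian gradient noise, its first $r$ coordinates follow the vector field to any prescribed accuracy. The motion has an amplitude independent of $d$ and lasts for a number of iterations that is exponential in $d$, which is the longest possible. Noise can therefore sustain limit cycles and chaos in an algorithm that, in isolation, converges globally at the accelerated rate.

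## 1. Introduction

Optimization algorithms are often run with noisy gradients, because of sampling or because noise is injected for privacy. Er, Trimpe, and Muehlebach [1] bound the resulting distance to the equilibrium through converse Lyapunov functions. Their analysis assumes that the undisturbed algorithm converges and, unlike earlier analyses, does not assume that it contracts. This allows them to consider a noisy accelerated method [1, Section 5.3].

Such a bound describes a ball around the equilibrium. We ask what giving up contraction permits *inside* this ball. A contractive algorithm settles near a point and fluctuates around it. It is natural to expect the same from Nesterov's method on a strongly convex loss, since the loss has a single critical point and the noise has no structure.

We show that the long-term behavior inside the ball is unrestricted. Any robustly bounded differential equation can be emulated by a suitable loss, with the noise as the only source of energy. We preview two instances, which are treated in Section 5.

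**Application: Sustained Oscillations.** Two coordinates of the noisy iterates can circle at a steady pace for exponentially many iterations. The radius is a fixed multiple of the total noise level, while the noise in each coordinate vanishes as the dimension grows.

**Application: Chaotic Iterates.** Three coordinates can follow the Lorenz equations, even though the undisturbed algorithm would remain at the minimizer forever.

The mechanism is thermodynamic. Nesterov's method damps steep directions more strongly than flat ones, so isotropic noise leaves the flat directions hotter. A resonance between two flat directions and a steep one extracts work from this difference. Averaging many such triples gives a feedback element whose gain can have either sign, and these elements can be connected to realize any vector field.

### 1.1 Related Work

The noise floor of accelerated methods on strongly convex losses is quantified in [5]. Gradient descent with a constant step size converges to a stationary law by contraction [6]. The closest work to ours is that of Can, Gürbüzbalaban, and Zhu [7]. They prove accelerated convergence in distribution for Nesterov's method on quadratics, and on strongly convex losses under an upper bound on the noise. Our losses are matched to the noise level and the dimension, and they show that no such picture holds uniformly over the class. Recent work on forgetting for momentum methods includes [8], and [9] proves accelerated relaxation for Langevin dynamics with constant friction.

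Known pathologies of momentum are present without noise. Nesterov's method can separate nearby trajectories exponentially while they converge [10]. The heavy-ball method has cycles [11], and its failure to accelerate carries over to related samplers [12]. In our setting the undisturbed algorithm converges globally, and the noise creates the dynamics.

Universality results, which embed general dynamics in a restricted class of systems, are known for competing species [13], potential wells [14], and learning in games [15]. Online gradient descent can simulate computations when the data sequence is designed [16]. None of these concerns a convergent algorithm on a fixed strongly convex loss.

Our proof borrows several ideas. Noise-induced periodicity and slow dynamics at a critical coupling are known in mean-field models [17, 18]. A resonance between reservoirs at different temperatures is the principle of the maser heat engine [19]. Periodic modulation is a standard way to make a reciprocal coupling act in one direction [20].

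**Outline:** Section 2 defines the algorithm and the notion of emulation. Section 3 states the main result, and Section 4 proves it. Section 5 gives examples, and Section 6 concludes. The resonance calculation is in Appendix A.

## 2. Preliminaries and Problem Setup

### 2.1 Definitions

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\Pi_r$ for the projection onto the first $r$ coordinates. For a loss $\ell:\mathbb R^d\to\mathbb R$ and a smoothness parameter $\beta>0$, we consider

$$
p_{k+1}=(1-2\bar dh)p_k-\frac h\beta\big(\nabla\ell(y_k)+n_k\big),\qquad \theta_{k+1}=\theta_k+hp_{k+1},\qquad y_k=\theta_k+bp_k. \tag{2.1}
$$

The disturbances $n_k\sim\mathcal N(0,\sigma^2I_d/d)$ are independent, so $\mathbb E|n_k|^2=\sigma^2$ in every dimension.

**Assumption 2.1.** For a given $\lambda>0$, the step size, look-ahead, and damping satisfy $h\in(0,2]$, $b\in[1/2,1]$, and $\bar d\in[0,\lambda^2]$.

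The following definition describes the dynamics to be emulated.

**Definition 2.2.** Let $F:\mathbb R^r\to\mathbb R^r$ be continuous. An *$\eta$-solution* of $F$ is a locally Lipschitz path with $x(0)=0$ and $|\dot x-F(x)|\le\eta$ almost everywhere. We call $F$ *robustly bounded* if there are $\eta_0,R>0$ such that every $\eta_0$-solution satisfies $|x(t)|\le R$ on its interval of definition.

This holds whenever the origin lies in a bounded region with a smooth boundary on which $F$ points strictly inward. Other initial points are handled by translation.

### 2.2 Nominal Convergence of the Algorithm

**Example 2.3.** Let $\ell$ be $\gamma$-strongly convex and $\beta$-smooth, and let $\kappa=\beta/\gamma$. The choice
$$
\bar d=\frac1{1+\sqrt\kappa},\qquad b=1-2\bar d,\qquad h\in(0,1]
$$
gives the accelerated method of [3] and [1, Section 5.3]. For $h=1$ this is Nesterov's method, whose function values converge at the rate $(1-1/\sqrt\kappa)^k$ without noise [2].

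The internal state of the triple momentum method [4] also obeys (2.1), with $(h,b,\bar d)\to(\sqrt2,1/\sqrt2,0)$ as $\kappa\to\infty$. For fixed $\lambda$, all these methods satisfy Assumption 2.1 once $\kappa$ is large.

## 3. Main Results

**Theorem 3.1.** There is an absolute constant $\lambda_0\in(0,2^{-8}]$ with the following property. Let $\lambda\in(0,\lambda_0]$, let Assumption 2.1 hold, let $F:\mathbb R^r\to\mathbb R^r$ be robustly bounded, and let $\eta>0$. Then there are $A,\varepsilon,c>0$ such that, for all sufficiently large $d$ and all $\beta,\sigma>0$, some loss $\ell\in C^\infty(\mathbb R^d)$ satisfies:

(i) $\nabla\ell(0)=0$, and $|\nabla^2\ell(\theta)/\beta-Q|\le\lambda^{9/8}$ for all $\theta$, where $Q$ is a constant diagonal matrix with entries in $[\lambda,5\lambda]$.

(ii) Let $\theta_0=p_0=0$. Outside an event of probability at most $e^{-cd}$, there is an $\eta$-solution $x$ of $F$ such that
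$$
\Big|\frac{\beta}{A\sigma}\,\Pi_r\theta_k-x(\varepsilon k)\Big|\le\eta\qquad\text{for all }0\le k\le e^{cd}. \tag{3.1}
$$

By (i), the loss is strongly convex, is minimized at the origin, and has condition number at most $11$. Its Hessian differs from a constant matrix by a relative error of at most $\lambda^{1/8}$. The amplitude $A$ and the time scale $\varepsilon$ do not depend on $d$.

**Corollary 3.2.** There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, statement (ii) holds for each method of Example 2.3 on a $\gamma$-strongly convex and $\beta$-smooth loss.

*Proof.* Take $\lambda=\lambda_0$. For large $\kappa$, Assumption 2.1 holds, and (i) places the eigenvalues of $\nabla^2\ell$ in $[\lambda\beta/2,6\lambda\beta]\subset[\gamma,\beta]$. ∎

The construction leaves at least two coordinates uncoupled. Giving them curvatures $\gamma$ and $\beta$ makes the tuning exact for the loss and does not affect (3.1). The threshold $\kappa_0$ does not depend on $h$, so small step sizes do not remove the effect.

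**Remark 3.3.** The horizon is optimal up to the constant $c$. Given the past, the first coordinate of $\theta_{k+1}$ is Gaussian with variance $h^4\sigma^2/(\beta^2d)$. It therefore leaves any given interval of length $O(\sigma/\beta)$ with conditional probability at least $e^{-Cd}$. For $\eta\le\eta_0$, (3.1) thus fails by time $e^{2Cd}$ with probability tending to one, for every loss.

### 3.1 Relation to Contraction

Contractive methods admit no such result. Consider $\theta_{k+1}=\theta_k-(\nabla\ell(\theta_k)+n_k)/\beta$ on a $\gamma$-strongly convex and $\beta$-smooth loss, started at the minimizer. The nominal map is $(1-1/\kappa)$-Lipschitz.

Coupling two runs through the same noise gives $|\mathbb E\theta_{k+1}-\mathbb E\theta_k|\le(1-1/\kappa)^k\sigma/\beta$, so the means converge to a point $\bar\theta$. Moreover, $\theta_k$ is a $(\sigma/\beta)\sqrt{\kappa/d}$-Lipschitz function of the standardized noise. The Gaussian Poincaré inequality then yields
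$$
\mathbb E|\Pi_r(\theta_k-\bar\theta)|\le\frac\sigma\beta\Big(\kappa(1-1/\kappa)^k+\sqrt{r\kappa/d}\Big).
$$
On the scale of (3.1), gradient descent comes to rest as $d\to\infty$.

### 3.2 Relation to Interconnected Systems

The emulated dynamics run in a feedback loop that is absent from the linearization at the minimizer. The loop passes through averages of a function $\psi$ with $\nabla\psi(0)=0$, and it acquires a gain only when noise moves the individual coordinates away from zero. The algorithm therefore forms an interconnected system with its own fluctuations.

## 4. Proof of Theorem 3.1

The proof has three parts. Lemmas 4.1 and 4.2 turn a block of noisy coordinates into a linear filter with a static gain of prescribed sign. Proposition 4.3 connects such filters to emulate gradient descent–ascent. Proposition 4.4 shows that gradient descent–ascent emulates every vector field.

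The substitution $\ell(\theta)=\beta s^2\tilde\ell(\theta/s)$ with $s=\sigma/(\beta\sqrt d)$ reduces the problem to $\beta=1$ and $n_k\sim\mathcal N(0,I_d)$. The prefactor in (3.1) then becomes $1/(A\sqrt d)$. In this section, $C$, $c$, and $O(\cdot)$ may depend on the algorithm, on $\lambda$, and on the vector field. They do not depend on the time index, the dimension, or the small parameters $\varepsilon$ and $\mu$.

Suppose one coordinate of $\nabla\ell(y_k)+n_k$ has the form $qy_k+v_k$, with $q\in[\lambda,5\lambda]$. From the zero initial state, this coordinate satisfies
$$
\theta_k=-\sum_{t=1}^kG_tv_{k-t},\qquad y_k=-\sum_{t=1}^kH_tv_{k-t}. \tag{4.1}
$$
The sequences $G_t,H_t$ decay exponentially, and $\sum_tG_t=1/q$; see Appendix A.

A *triple* consists of three coordinates with curvatures $q_1,q_2,q_3$. Let $\mathbf H_t$ be the diagonal matrix of their responses $H_t$, and let $\tilde y_k=-\sum_{t\ge1}\mathbf H_tn_{k-t}$ be the stationary process driven by noise alone. For $\psi:\mathbb R^3\to\mathbb R$, define
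$$
\mathcal R_t=-\mathbb E\big[\nabla\psi(\tilde y_t)^\top\mathbf H_t\nabla\psi(\tilde y_0)\big],\qquad \chi=\sum_{t\ge1}\mathcal R_t,\qquad K_t=\mathcal R_t/\chi .
$$
To first order, $\chi$ is the change in the mean of $\psi$ per unit of $\psi$ added to the loss. The next lemma shows that $\chi$ can be large and of either sign.

**Lemma 4.1.** Let $\lambda_0$ be sufficiently small and let $s\in\{-1,1\}$. There are $q_1,q_2,q_3\in[\lambda,5\lambda]$ and a smooth odd function $\psi$, bounded with bounded derivatives and with $\nabla\psi(0)=0$, such that:

(a) $\tau:=\sum_ttK_t>0$ and $\chi=s\tau$;

(b) $\sup|\nabla\psi|^2+\sup|\psi|\,\sup|\nabla^2\psi|\le\frac12\lambda^{9/8}|\chi|$;

(c) $\big(1-\sum_{t\ge1}K_tw^t\big)^{-1}=\sum_{t\ge0}(\tau^{-1}+g_t)w^t$ for $|w|<1$, where $\sum_t|g_t|<\infty$.

The proof is in Appendix A. Part (c) says that closing the loop around $K$ produces an integrator and a stable remainder. We next show that the average of $\psi$ over many triples realizes the filter $K$.

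**Lemma 4.2.** Consider $M$ triples as in Lemma 4.1, started at zero. Suppose the gradient at triple $i$ and time $k$ is
$$
\operatorname{diag}(q)\,y_{i,k}+\chi^{-1}u_k\nabla\psi(y_{i,k}),
$$
where the real numbers $u_k$ may depend on the noise. Let $m_k=\frac1M\sum_i\psi(y_{i,k})$ and $U_k=\max_{t<k}|u_t|$, with $U_0=0$. Then
$$
\Big|m_k-\sum_{t=1}^kK_tu_{k-t}\Big|\le\Xi_k(1+U_k)+CU_k^2+Ce^{-ck}U_k, \tag{4.2}
$$
where $\Xi_k$ depends only on the noise and $\mathbb P(\Xi_k>x)\le Ce^{-cMx^2}$ for all $x>0$.

*Proof.* Let $\bar y_{i,k}$ be the trajectory with the same noise and $u\equiv0$. By (4.1),
$$
y_{i,k}-\bar y_{i,k}=-\chi^{-1}\sum_{t=1}^ku_{k-t}\mathbf H_t\nabla\psi(y_{i,k-t})=O(U_k).
$$
Replacing $y_{i,k-t}$ by $\bar y_{i,k-t}$ in this sum costs $O(U_k^2)$. A Taylor expansion of $\psi$ therefore gives
$$
m_k=\bar m_k+\sum_{t=1}^kK_{k,t}u_{k-t}+O(U_k^2),
$$
where
$$
\bar m_k=\frac1M\sum_i\psi(\bar y_{i,k}),\qquad K_{k,t}=-\frac1{M\chi}\sum_i\nabla\psi(\bar y_{i,k})^\top\mathbf H_t\nabla\psi(\bar y_{i,k-t}).
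$$

Couple $\bar y_{i,k}$ to a stationary process through the same noise. The expected distance between the two is at most $Ce^{-ck}$, so $|\mathbb EK_{k,t}-K_t|\le Ce^{-ct}e^{-c(k-t)}$. Summing over $t\le k$ and decreasing $c$ gives the last term of (4.2).

Now set $\Xi_k=|\bar m_k|+\sum_t|K_{k,t}-\mathbb EK_{k,t}|$. The trajectories $\bar y_i$ are independent, and $\mathbb E\bar m_k=0$ because $\psi$ is odd. Since $\sum_t|\mathbf H_t|<\infty$, we have $\mathbb E\Xi_k\le C/\sqrt M$, and changing one trajectory changes $\Xi_k$ by at most $C/M$. The bounded differences inequality [21] gives $\mathbb P(\Xi_k>\mathbb E\Xi_k+x)\le e^{-cMx^2}$, which implies the stated tail bound. ∎

With one block per variable, we can now emulate gradient descent–ascent.

**Proposition 4.3.** Theorem 3.1 holds for robustly bounded fields of the form $F=J\nabla W$, where $W\in C^\infty(\mathbb R^N)$ and $J=\operatorname{diag}(s_1,\dots,s_N)$ with $s_j\in\{-1,1\}$.

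*Proof.* We may assume $\eta\le\eta_0$. We may also assume that $W$ has compact support, since changing it outside the ball of radius $R+1$ does not affect the $\eta_0$-solutions.

*The loss.* Let $M=\lfloor d/(3N)\rfloor-1$. Denote the first $N$ coordinates by $\theta^0$, and arrange the next $3NM$ coordinates in $N$ blocks of $M$ triples $\theta_{j,i}$. Block $j$ uses the curvatures and the function $\psi_j$ from Lemma 4.1 with sign $s_j$. All other coordinates have curvature $\lambda$. These curvatures define $Q$. With $m_j(\theta)=\frac1M\sum_i\psi_j(\theta_{j,i})$, set
$$
\ell(\theta)=\frac12\theta^\top Q\theta+M\Bigg[\sum_{j=1}^N\frac{m_j^2}{2\chi_j}+\varepsilon^5W\Big(\frac m{\varepsilon^2}\Big)-\lambda\varepsilon\sum_{j=1}^Nm_j\sin\frac{\theta_j^0}{\sqrt M}\Bigg]. \tag{4.3}
$$
The first term in the bracket closes each loop, the second steers the resulting integrators, and the third copies their values to $\theta^0$.

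Since $m(0)=0$ and $\nabla m(0)=0$, we have $\nabla\ell(0)=0$. Moreover,
$$
|\nabla m_j|\le\frac{\sup|\nabla\psi_j|}{\sqrt M},\qquad|\nabla^2m_j|\le\frac{\sup|\nabla^2\psi_j|}{M}.
$$
The functions $Mm_j^2/(2\chi_j)$ involve disjoint variables. By Lemma 4.1(b), the Hessian of their sum has norm at most $\frac12\lambda^{9/8}$. The other two terms in the bracket have first and second derivatives of order $O(\varepsilon)$ with respect to $(m,\theta^0/\sqrt M)$, because $m$ is bounded. They contribute $O(\varepsilon)$ to $\nabla^2\ell$. This proves (i) for small $\varepsilon$.

*The closed loop.* Write $X_k=m(y_k)/\varepsilon^2$ and $o_k=y_k^0/\sqrt M$. Block $j$ has the form of Lemma 4.2 with $u_k=\varepsilon^2V_{j,k}$, where
$$
V_{j,k}=X_{j,k}+\varepsilon\chi_j\partial_jW(X_k)-\varepsilon^{-1}\lambda\chi_j\sin o_{j,k}. \tag{4.4}
$$
Let $\bar\theta^0_k,\bar y^0_k$ be the responses of the first $N$ coordinates to noise alone. They are centered Gaussian vectors with bounded covariance. By (4.1) with $q=\lambda$,
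$$
\frac{\theta^0_{j,k}}{\sqrt M}=\frac{\bar\theta^0_{j,k}}{\sqrt M}+\lambda\varepsilon^3\sum_{t=1}^kG_tX_{j,k-t}\cos o_{j,k-t}. \tag{4.5}
$$
The same identity holds for $o_{j,k}$, with $\bar y^0$ and $H$ in place of $\bar\theta^0$ and $G$.

We work on the event that
$$
\max_j\Xi_{j,k}\le\varepsilon^4,\qquad|\bar\theta_k^0|+|\bar y_k^0|\le\varepsilon^4\sqrt M\qquad\text{for all }k\le e^{c_\varepsilon d}.
$$
For each $k$, these bounds fail with probability at most $Ce^{-c\varepsilon^8M}$. By a union bound, the event has probability at least $1-e^{-c_\varepsilon d}$ for a suitable $c_\varepsilon>0$ and large $d$.

*The slow dynamics.* We prove by induction that $|X_k|,|V_k|\le R+1$ for $k\le e^{c_\varepsilon d}$. Assume this at all times before $k$. The following estimates then hold at all times up to and including $k$.

The analogue of (4.5) gives $o_k=O(\varepsilon^3)$, so the last term of (4.4) is $O(\varepsilon^2)$. Lemma 4.2 gives
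$$
X_{j,k}=\sum_{t=1}^kK_{j,t}V_{j,k-t}+f_{j,k}+O(\varepsilon^2),\qquad|f_k|\le Ce^{-ck}B_k,
$$
where $B_k=\max_{t<k}|V_t|$. Substituting into (4.4) and using $\chi_j=s_j\tau_j$, we obtain
$$
V_{j,k}-\sum_{t=1}^kK_{j,t}V_{j,k-t}=\varepsilon\tau_j\Gamma_{j,k}+f_{j,k},\qquad\Gamma_k=J\nabla W(X_k)+O(\varepsilon).
$$
Here $\Gamma_k=O(1)$, since $W$ has compact support. Lemma 4.1(c) inverts the left-hand side:
$$
V_{j,k}=\sum_{t=0}^k(\tau_j^{-1}+g_{j,t})\big(\varepsilon\tau_j\Gamma_{j,k-t}+f_{j,k-t}\big). \tag{4.6}
$$
It follows that $B_{k+1}\le C\varepsilon(k+1)+C\sum_{t\le k}e^{-ct}B_t$. The discrete Grönwall inequality gives $B_{k+1}\le C\varepsilon(k+1)$, and hence $\sum_{t\le k}|f_t|=O(\varepsilon)$.

Let $Z_k=\varepsilon\sum_{t<k}\Gamma_t$. Since $g_j$ is summable, (4.6) and (4.4) now yield
$$
V_k=Z_k+O(\varepsilon),\qquad X_k=Z_k+O(\varepsilon).
$$
The piecewise linear path with $Z(\varepsilon k)=Z_k$ therefore satisfies $\dot Z=J\nabla W(Z)+O(\varepsilon)$. For small $\varepsilon$ it is an $\eta$-solution, so $|Z_k|\le R$. Thus $|X_k|,|V_k|\le R+O(\varepsilon)$, which closes the induction.

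*The output.* Set $Z_t=0$ for $t<0$, so that $|Z_{k-t}-Z_k|\le C\varepsilon t$. Since $\lambda\sum_tG_t=1$ and $\sum_tt|G_t|<\infty$, equation (4.5) gives
$$
\frac{\theta_k^0}{\varepsilon^3\sqrt M}=Z(\varepsilon k)+O(\varepsilon).
$$
Finally, $M/d\to1/(3N)$. This proves (ii) with $A=\varepsilon^3/\sqrt{3N}$, for small $\varepsilon$ and large $d$. ∎

It remains to pass from descent–ascent to general vector fields. We use one ascending and one descending variable to build a clock. The clock modulates a coupling so that its averaged effect is no longer a gradient.

**Proposition 4.4.** Let $F:\mathbb R^r\to\mathbb R^r$ be robustly bounded and let $0<\eta\le\eta_0$. There are $W\in C^\infty(\mathbb R^{3r+2})$, a diagonal sign matrix $J$, and $\mu>0$ such that $J\nabla W$ is robustly bounded and, for every $\mu^3$-solution $Z$ of $J\nabla W$, the path $t\mapsto\Pi_rZ(t/\mu^2)$ is an $\eta$-solution of $F$.

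*Proof.* Choose a smooth field $E$ with $|E-F|\le\eta/2$ on the ball of radius $R+1$. We use the variables $x\in\mathbb R^r$, $\xi\in\mathbb C^r$, and $\zeta=\zeta_1+\mathrm i\zeta_2\in\mathbb C$, regarded as real vectors. Let $P(x)=x+\mathrm iE(x)$ and $\delta=|\zeta|^2-1$, and define
$$
W=-\zeta_1\zeta_2-(\zeta_1^2-\zeta_2^2)\delta^2-\frac{|\xi|^2}2+\mu\operatorname{Re}\sum_{j=1}^r\bar\xi_j\,\zeta P_j(x)-\frac{\mu^2}4|x-E(x)|^2 .
$$
The matrix $J$ has the entry $-1$ for $\zeta_2$ and $+1$ otherwise. We consider paths that start at $x=0$, $\zeta=1$, $\xi=\mu P(0)/(1+\mathrm i)$. Translating this point to the origin does not change $x$.

Set $v=\xi-\mu\zeta P(x)/(1+\mathrm i)$. Consider a $\mu^3$-solution for as long as
$$
|x|\le R+1,\qquad|v|\le\mu^2,\qquad|\delta|\le\mu. \tag{4.7}
$$
In this region $\xi=O(\mu)$ and $\dot x=O(\mu^2)$. The clock satisfies
$$
\dot\zeta=\mathrm i\zeta-2\delta^2\zeta-4\delta(\zeta_1^2-\zeta_2^2)\bar\zeta+O(\mu^2).
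$$
With $\phi=\arg\zeta$, this gives $\dot\phi=1+O(\mu)$ and $\dot\delta=-8\delta\cos^22\phi+O(\mu^2)$. Consequently,
$$
\frac{\mathrm d}{\mathrm dt}\big(\delta e^{\sin4\phi}\big)=-4\,\delta e^{\sin4\phi}+O(\mu^2).
$$
Since $\delta(0)=0$, we conclude that $\delta=O(\mu^2)$ and $\dot\zeta=\mathrm i\zeta+O(\mu^2)$.

Next, $\dot\xi=-\xi+\mu\zeta P+O(\mu^3)$ implies $\dot v=-v+O(\mu^3)$. Since $v(0)=0$, we have $v=O(\mu^3)$. Substituting for $\xi$ in the equation for $x$ yields
$$
\dot x=\mu^2\Big(\operatorname{Re}\frac{DP^\top\bar P}{1-\mathrm i}-\frac14\nabla|x-E|^2\Big)+O(\mu^3),
$$
where $DP$ is the Jacobian of $P$. The two terms in parentheses are
$$
\tfrac12\big(x+E+DE^\top E-DE^\top x\big)\qquad\text{and}\qquad\tfrac12\big(x-E+DE^\top E-DE^\top x\big).
$$
Their difference is $E$, so $\dot x=\mu^2E(x)+O(\mu^3)$.

For small $\mu$, the path $x(t/\mu^2)$ is therefore an $\eta$-solution of $F$, and $|x|\le R$. All three inequalities in (4.7) are then strict. By continuity they hold for all times, which also bounds $Z$. ∎

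*Proof of Theorem 3.1.* We may assume $\eta\le\eta_0$. Proposition 4.4 provides $W$, $J$, and $\mu$. Apply Proposition 4.3 to $J\nabla W$ with accuracy $\min\{\eta,\mu^3\}$. The first $r$ coordinates satisfy (3.1), with time scale $\mu^2\varepsilon$. ∎

## 5. Applications to Learning Algorithms

In both examples we run Nesterov's method with its standard parameters and $\kappa\ge\kappa_0$. We write $\hat x_k=\beta\,\Pi_r\theta_k/(A\sigma)$.

### 5.1 Example: Sustained Oscillations

In polar coordinates $(\varrho,\phi)$ centered at $(-1,0)$, let $F$ be given by
$$
\dot\varrho=\varrho(1-\varrho^2),\qquad\dot\phi=1.
$$
For $\eta\le1/4$, every $\eta$-solution satisfies $|\varrho-1|\le\eta$ and $|\dot\phi-1|\le2\eta$. Hence $F$ is robustly bounded.

By Corollary 3.2, with probability at least $1-e^{-cd}$, the points $\hat x_k$ stay within $2\eta$ of a unit circle for $e^{cd}$ iterations. They complete one revolution every $(2\pi/\varepsilon)(1+O(\eta))$ iterations. On a quadratic loss, in contrast, any two coordinates would be centered Gaussians of size $O(\sigma/(\beta\sqrt d))$.

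### 5.2 Example: Chaotic Iterates

Let $F$ be the Lorenz field, translated so that a chosen initial point is the origin, and let $\Phi_t$ be its flow. This field points strictly into a family of large ellipsoids, so it is robustly bounded.

Let $L$ be a Lipschitz constant of $F$ on such an ellipsoid containing the ball of radius $R+1$, and let $\eta\le\min\{\eta_0,1\}$. For any $T>0$, (3.1) and Grönwall's inequality give
$$
|\hat x_{k+t}-\Phi_{\varepsilon t}(\hat x_k)|\le\eta+\eta(1+T)e^{LT}\qquad\text{whenever }0\le\varepsilon t\le T\text{ and }k+t\le e^{cd}.
$$
Choosing $\eta$ after $T$ makes the right-hand side as small as desired. With probability at least $1-e^{-cd}$, every window of the run is then close to an exact Lorenz trajectory.

## 6. Conclusions

Convergence of an algorithm in isolation limits how far noise can move its iterates, but it does not limit the kind of motion. For Nesterov's method, isotropic noise and a nearly quadratic loss suffice to emulate any robustly bounded dynamical system for an exponentially long time. The result concerns constant parameters and losses designed for the given noise level. We have not estimated $\kappa_0$, the amplitude, or the required dimension. It remains open whether every accelerated time-invariant method is universal in this sense.

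## Appendix A. Response of a Resonant Triple

This appendix proves (4.1) and Lemma 4.1. All implicit constants are absolute. In particular, the estimates are uniform in $t$ and in the parameters allowed by Assumption 2.1.

**Step 1: One coordinate.** Let $q\in[\lambda,5\lambda]$ and $\varrho^2=1-h(2\bar d+bq)$. Eliminating $p_k=(\theta_k-\theta_{k-1})/h$ gives
$$
\theta_{k+1}=(1+\varrho^2-h^2q)\theta_k-\varrho^2\theta_{k-1}-h^2v_k .
$$
The characteristic roots are $z=\varrho e^{\mathrm i\omega}$ and $\bar z$, where $4\varrho\sin^2(\omega/2)=h^2q-(1-\varrho)^2$. Hence
$$
1-\varrho^2=hbq\,(1+O(\lambda)),\qquad\omega=h\sqrt q\,(1+O(\lambda)).
$$
Solving the recursion gives (4.1) with $G_t=B\operatorname{Im}z^t$ and $H_t=B\operatorname{Im}(z_0z^t)$, where
$$
B=\frac{h^2}{\varrho\sin\omega}=\frac h{\sqrt q}(1+O(\lambda)),\qquad z_0=1+\frac bh\Big(1-\frac1z\Big)=1+O(\sqrt\lambda).
$$
The characteristic polynomial takes the value $h^2q$ at $1$, so $\sum_tG_t=1/q$.

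The stationary covariance at lag $t\ge0$ is
$$
\sum_{t'\ge1}H_{t+t'}H_{t'}=\frac{B^2}2\operatorname{Re}\Big(\frac{|z_0|^2\varrho^2z^t}{1-\varrho^2}-\frac{z_0^2z^{t+2}}{1-z^2}\Big).
$$
Since $|1-z^2|\ge\varrho^2\sin2\omega$, we have $(1-\varrho^2)/|1-z^2|=O(\sqrt\lambda)$. The variance $S^2$ and the correlation $\rho_t$ therefore satisfy
$$
\begin{aligned}
S^2&=\frac h{2bq^2}\big(1+O(\sqrt\lambda)\big),\qquad\rho_t=\varrho^t\big(\cos\omega t+O(\sqrt\lambda)\big),\\
H_t/S^2&=2bq^{3/2}\varrho^t\big(\sin\omega t+O(\sqrt\lambda)\big).
\end{aligned}\tag{A.1}
$$

**Step 2: The resonance.** Take $q_1=q_2=\lambda$ and let $\nu=-\log(\varrho_1^2\varrho_3)$, which is of order $h\lambda$. At $q_3=3\lambda$ and $q_3=5\lambda$, the difference $2\omega_1-\omega_3$ has opposite signs and is of order $h\sqrt\lambda$. By continuity, we can choose $q_3$ between these values such that
$$
2\omega_1-\omega_3=s\nu .
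$$
Then $q_3=4\lambda(1+O(\sqrt\lambda))$. Let $a=\lambda^{1/16}$ and
$$
\psi(y)=\prod_{l=1}^3\sin(ay_l/S_l).
$$
For standard Gaussians $Y,Y'$ with correlation $\rho$,
$$
\mathbb E[\cos aY\cos aY']=e^{-a^2}\cosh(a^2\rho),\qquad\mathbb E[\sin aY\sin aY']=e^{-a^2}\sinh(a^2\rho).
$$
The three coordinates are independent, so
$$
\mathcal R_t=-a^6\sum_{l=1}^3\frac{H_{l,t}}{S_l^2}\big(1+O(a^2)\big)\prod_{l'\ne l}\rho_{l',t}.
$$
By (A.1), the three terms carry the weights $1:1:8$. With $\omega_4=2\omega_1+\omega_3$, we obtain
$$
\begin{aligned}
\mathcal R_t&=-2b\lambda^{3/2}a^6e^{-\nu t}\big[\sin2\omega_1t\cos\omega_3t+8\cos^2\omega_1t\sin\omega_3t+O(a^2)\big]\\
&=2b\lambda^{3/2}a^6e^{-\nu t}\big[\tfrac32s\sin\nu t-4\sin\omega_3t-\tfrac52\sin\omega_4t+O(a^2)\big].
\end{aligned}
$$
Curvature-dependent damping enters here. If all directions were damped equally, the weights would be $1:1:2$ and the slow term $\sin\nu t$ would cancel.

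Summing geometric series shows that $\nu\sum_te^{-\nu t}\sin\nu t=\frac12+O(\nu)$. The corresponding sums for $\omega_3$ and $\omega_4$ are $O(\sqrt\lambda)$. Thus
$$
\chi=\frac{2b\lambda^{3/2}a^6}\nu\Big(\frac34s+O(a^2)\Big).
$$
In particular, $\chi$ has sign $s$, and $|\chi|$ is of order $\sqrt\lambda\,a^6/h$. The left-hand side of (b) is $O(a^2\lambda^2/h)=O(\lambda^{5/4}|\chi|)$. This proves (b) for small $\lambda$.

**Step 3: Stability of the closed loop.** Dividing by $\chi$ and summing tails gives
$$
\begin{aligned}
K_t&=\nu e^{-\nu t}\big[2\sin\nu t-\tfrac{16}3s\sin\omega_3t-\tfrac{10}3s\sin\omega_4t+O(a^2)\big],\\
T_t&:=\sum_{t'>t}K_{t'}=e^{-\nu t}\big[\cos\nu t+\sin\nu t+O(a^2)\big].
\end{aligned}
$$
The series $\hat K(w)=\sum_{t\ge1}K_tw^t$ and $\hat T(w)=\sum_{t\ge0}T_tw^t$ converge for $|w|<e^\nu$ and satisfy $1-\hat K=(1-w)\hat T$. Moreover, $\tau=\hat T(1)=(1+O(a^2))/\nu>0$.

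We claim that $\hat T$ has no zero in the closed unit disc. It suffices to show this for
$$
D(w):=(1-w+2\nu w)\hat T(w)=1-\hat K(w)+2\nu w\hat T(w).
$$
For real $\Omega$, let $I_\Omega(w)=\nu\xi/(1-\xi)$ with $\xi=e^{-\nu+\mathrm i\Omega}w$. The terms $\sin\nu t$ cancel in $D$. Uniformly for $|w|\le1$,
$$
D=1+I_\nu+I_{-\nu}+\sum_{\Omega\in\{\pm\omega_3,\pm\omega_4\}}\mathrm i\alpha_\Omega I_\Omega+O(a^2),
$$
where the $\alpha_\Omega$ are real and $|\alpha_\Omega|\le8/3$. Since $1-|\xi|^2\ge2\nu|\xi|^2$, we have
$$
\operatorname{Re}I_\Omega=\frac{\nu(1-|\xi|^2)}{2|1-\xi|^2}-\frac\nu2\ge|I_\Omega|^2-\frac\nu2. \tag{A.2}
$$

If $\Omega+\arg w$ is at distance at least $\omega_1/2$ from $2\pi\mathbb Z$, then $I_\Omega=O(\nu/\omega_1)=O(\sqrt\lambda)$. The five groups $\{\pm\nu\}$, $\{\omega_3\}$, $\{-\omega_3\}$, $\{\omega_4\}$, and $\{-\omega_4\}$ are more than $\omega_1$ apart modulo $2\pi$. For each $w$, all groups but one therefore contribute $O(\sqrt\lambda)$.

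If the remaining group is $\{\pm\nu\}$, then (A.2) gives $\operatorname{Re}D\ge1-O(a^2)$. Otherwise, $D=1+\mathrm i\alpha I+O(a^2)$ for a single pair $\alpha=\alpha_\Omega$, $I=I_\Omega$. If $|\alpha I|\le1/2$, then $|D|\ge1/2-O(a^2)$. If $|\alpha I|>1/2$, then (A.2) gives
$$
|\operatorname{Im}D|\ge|\alpha||I|^2-O(a^2)\ge\frac3{32}-O(a^2).
$$
This proves the claim for small $\lambda$.

It follows that
$$
\frac1{1-\hat K(w)}-\frac1{\tau(1-w)}=\frac{1/\hat T(w)-1/\hat T(1)}{1-w}
$$
is analytic in a disc of radius greater than one. Its Taylor coefficients $g_t$ are summable, which is (c).

Finally, multiplying $\psi$ by a positive constant scales $\chi$ by the square of that constant, and leaves $K$, $\tau$, and (b) unchanged. Choosing the constant so that $|\chi|=\tau$ gives (a). ∎
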